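# A Smoothness Threshold for Large-Scale Data-Dependent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

The data-dependent kernel of manifold regularization combines a base Gram matrix $K$ with a power of a graph Laplacian, $\widetilde K=(K^{-1}+\alpha L^c)^{-1}$. Both ingredients often admit fast algorithms, and we determine when their combination does. Suppose that $c=1$ and the base kernel is rough, for example exponential, or Matérn of order $\nu\le1$. Then $\widetilde K$ can be applied to high precision with $\widetilde O(N^{1/3})$ products with $K$, for any $N$ points, graph, dimension and $\alpha$. For sparse graphs in fixed dimension the running time is $\widetilde O(N^{4/3})$. It drops to $N^{1+o(1)}$ for samples from a manifold of dimension at least $2\nu$. If instead the kernel is Gaussian, or Matérn with $\nu>1$, or if $c\ge2$, the problem is as hard as solving an arbitrary sparse linear system, even for points on a line. For the smooth kernels, hardness also holds for nearest-neighbor graphs in logarithmic dimension.

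## 1 Introduction

The kernel of Sindhwani, Niyogi and Belkin [1] turns any kernel method into a semi-supervised one, by adding a graph penalty to the norm of a reproducing kernel Hilbert space (RKHS). Evaluating it involves a dense linear system over all labeled and unlabeled points.

Ionescu, Popa and Sminchisescu [2] proposed to make the cost linear in $N$ by warping $d$ random features of the base kernel. Their error bound contains two constants that depend on the data and the graph and are left undetermined. This leaves open whether any method can compute the kernel at large scale, with a guarantee that is uniform over the graph and the strength of the penalty.

We show that the answer depends on the differentiability of the base kernel. A rough kernel behaves, on average, like one more graph, and two graphs can be merged. A differentiable kernel imposes an affine relation on any three nearby collinear points. A graph can wire these relations into an arbitrary system of equations.

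### 1.1 Related Work

Lever, Diethe and Shawe-Taylor [3] first applied Laplacian solvers to this problem. They compute in nearly linear time a modified kernel, whose penalty sees functions only at landmarks. Iterative methods for manifold regularization include preconditioned conjugate gradients [4] and a recent splitting into graph and kernel steps [5]. We know of no earlier bound for the kernel of [1], uniform over graphs and $\alpha$, that improves on general-purpose linear algebra.

Known hardness results for kernels [6, 7] rest on the difficulty of kernel summation in high dimension. In our instances summation is easy. Our notion of hardness, and the idea of building equations from three-term averages, come from Kyng and Zhang [8].

Our algorithms borrow three further ideas. Spielman and Woo [9] turn a trace bound into a cube-root iteration count. Lemma 6 adapts the regularized preconditioning chains of Dereziński and Sidford [10] to sparse matrices. Lemma 4 softens the classical representation of exponential kernels by random partitions [11, 12]. Sparse approximations of $K^{-1}$ are known in low dimension [13], but to absorb a graph we need a diagonally dominant one.

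### 1.2 Outline and Contributions

Section §2 fixes notation and recalls standard tools. The classification is Theorem 2 in §3. In §3.1 we bound the inverse of a rough Gram matrix by a sparse graph, in any dimension, and use this to remove the dependence on $\alpha$. The algorithms for arbitrary data and for manifold data follow in §3.2 and §3.3. In §4 we show that in the remaining cases $\widetilde K$ can encode the projector onto the null space of any sparse matrix. The two longer proofs are in the Appendix.

## 2 Kernel Methods

Let $X=\{x_1,\dots,x_N\}\subset\mathbb R^p$ consist of distinct points. Put $\delta_i=\min(1/2,\min_{j\ne i}\|x_i-x_j\|)$ and $\delta=\min_i\delta_i$. We count real arithmetic operations, and randomized algorithms succeed with high probability. The notation $\widetilde O$ hides powers of $\log N$. Constants may depend on the kernel and on $c$. They depend on $p$ only when $p$ is said to be fixed.

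### 2.1 Base Kernels and Sparse Features

We consider the Gaussian scale mixtures

$$k(x,y)=\kappa(\|x-y\|),\qquad \kappa(r)=\int_0^\infty e^{-sr^2}\mu(ds),\tag{1}$$

where $\mu$ is a probability measure with $\mu((0,s])=O(s^\theta)$ for some $\theta\in(0,1]$. Bandwidths are absorbed into $X$. We assume that $\kappa$ and quadrature rules for $\mu$ can be computed in polylogarithmic time.

- The kernel is **rough of order** $\nu\in(0,1]$ if, on some half-line $[s_0,\infty)$, $\mu$ has a density between two positive multiples of $s^{-1-\nu}$.
- It is **smooth** if $\int s^{1+\theta}\mu(ds)<\infty$, after decreasing $\theta$ if necessary.

The Matérn kernel has density proportional to $s^{-1-\nu}e^{-1/(4s)}$, so it is rough for $\nu\le1$ and smooth for $\nu>1$. The kernel $e^{-r^\beta}$ is rough for $\beta<2$ and smooth for $\beta=2$.

The following standard fact is a version of the fast Gauss transform [14].

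**Proposition 1** *Let $p$ be fixed, $k$ rough or smooth, and $\zeta=N^{-O(1)}$. In time $\widetilde O(N)$ one can compute $\Psi$ with $\widetilde O(1)$ nonzeros per row and $\|K-\Psi\Psi^\top\|\le\zeta$.*

**Proof** It suffices to obtain entrywise error $O(\zeta)$. Restrict $\mu$ to $[\zeta^C,\zeta^{-C}]$. On each dyadic interval use its Gauss quadrature rule with $O(\log(1/\zeta))$ nodes. The weights are positive. The error is $O(\zeta)$ uniformly in $r$, because $e^{-sr^2}$ is analytic and bounded by one for $\operatorname{Re}s>0$. For each node $s$ write

$$e^{-s\|x-y\|^2}=(4s/\pi)^{p/2}\int e^{-2s\|x-z\|^2}e^{-2s\|y-z\|^2}dz .$$

By Poisson summation we may replace the integral by a sum over a grid of spacing $(s\log(1/\zeta))^{-1/2}$. Finally, truncate each factor at distance $C(\log(1/\zeta)/s)^{1/2}$. Each node gives one block $\Psi_s$ of columns. ∎

### 2.2 Data-Dependent Kernels

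Let $L=I-D^{-1/2}WD^{-1/2}$ be the normalized Laplacian of a weighted graph on $X$. Test points are isolated vertices, with zero rows in $L$. Let $n$ be the number of vertices plus edges. As in [2], take $M=\alpha L^c$ with $c$ a fixed positive integer.

Let $\mathcal H$ be the RKHS of $k$ and put $\mathcal Sf=L^{c/2}f(X)$. The kernel of [1] belongs to the squared norm $\|f\|_{\mathcal H}^2+\alpha\|\mathcal Sf\|^2$. Thus

$$\tilde k(x,y)=\langle k_x,(I+\alpha\mathcal S^*\mathcal S)^{-1}k_y\rangle_{\mathcal H},\qquad \widetilde K=(K^{-1}+M)^{-1}.\tag{2}$$

To **apply** $\widetilde K$ means to compute $\widetilde Kv$ with error at most $\varepsilon\|v\|$. Throughout, $\|M\|$, $1/\delta$ and $1/\varepsilon$ are bounded by an arbitrary fixed power of $N$.

### 2.3 Laplacian Solvers

Approximation within a factor refers to the semidefinite order. We use three known results.

- **(F1)** [15] Let $C\succ0$ be symmetric and diagonally dominant, with $n$ nonzeros and polynomial condition number. In time $\widetilde O(n)$ one can construct a symmetric linear operator within a factor $1+N^{-O(1)}$ of $C^{-1}$, applicable in time $\widetilde O(n)$.
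- **(F2)** [16] Any Schur complement of a combinatorial Laplacian with $n$ nonzeros on $O(N)$ vertices can be approximated within a factor 2, in time $\widetilde O(n)$, by a Laplacian with $\widetilde O(N)$ edges. Adding a ground vertex extends this to a Laplacian plus a nonnegative diagonal.
- **(F3)** [17] Let $G$ have singular values $\sigma_i$ and polynomial size. Leverage sampling finds a reweighted set $G'$ of $\widetilde O(1+\sum_i\sigma_i^2/(\sigma_i^2+\lambda))$ rows with $G'^\top G'+\lambda I$ within a factor 2 of $G^\top G+\lambda I$. It uses $O(\log N)$ solves in the latter matrix and products with $G$ and $G^\top$.

Fact (F1) extends to every $C\succeq I$ with nonpositive off-diagonal entries and polynomial norm [18]. We recall why. The matrix $C_\lambda=C+\lambda I$ is diagonally dominant for $\lambda\ge N\|C\|$. Preconditioning by $C_{2\lambda}$ gives $z$ with $\|C_\lambda z-\mathbf 1\|_\infty\le1/2$. As $C_\lambda^{-1}$ is entrywise nonnegative, $z$ is positive, with polynomially bounded entries and reciprocals. The matrix $\operatorname{diag}(z)C_\lambda\operatorname{diag}(z)$ is then diagonally dominant. Halve $\lambda$ until $\lambda\le1$, and pass to $\lambda=0$ in the same way.

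## 3 Large-Scale Computation of Data-Dependent Kernels

A *general sparse system* is a nonsingular system $Cx=b$ with $z$ nonzeros, whose entries are integers and whose entries and condition number are bounded by $z^{O(1)}$. It is to be solved to relative error $z^{-O(1)}$. To our knowledge, no algorithm with exponent below 2 is known for this task, even in exact arithmetic.

**Theorem 2** *Let $k$ be rough or smooth.*

**(a)** *Let $k$ be rough and $c=1$. Then $\widetilde K$ can be applied with $\widetilde O(N^{1/3})$ products with $K$ and $\widetilde O(nN^{1/3}+Np)$ other operations. For fixed $p$ the total time is $\widetilde O(nN^{1/3})$. For arbitrary $p$, time $\widetilde O(nN+N^2p)$ also suffices.*

**(b)** *Suppose in addition that $p$ is fixed and that $X$ is an i.i.d. sample from a bounded density on a compact smooth submanifold of dimension $m\ge2\nu$. With probability $1-o(1)$ over $X$, the time is $n^{1+o(1)}$ for every graph and every $\alpha$.*

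**(c)** *Let $k$ be smooth or $c\ge2$, and let $a\ge1$. If $\widetilde K$ can be applied in time $\widetilde O(n^a)$ when $p=1$, then general sparse systems can be solved in time $\widetilde O(z^a)$. For smooth $k$, the same follows from an algorithm for unit-weight 2-nearest-neighbor graphs in dimension $O(\log N)$.*

*Parts (a) and (b) also hold for the combinatorial Laplacian, and after adding a nonnegative diagonal to $M$.*

The next statement provides the explicit features sought in [2], with no undetermined constants.

**Corollary 3** *In cases (a) and (b), Laplacian-regularized least squares can be solved in the stated time. Moreover, $\widetilde O(d)$ applications give $\widetilde\Phi\in\mathbb R^{N\times d}$, with $d=O(\eta^{-2}\log N)$, such that*
$$|(\widetilde\Phi\widetilde\Phi^\top-\widetilde K)_{ij}|\le\eta(\widetilde K_{ii}\widetilde K_{jj})^{1/2}\quad\text{for all }i,j.$$

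**Proof** Let the diagonal matrix $\Delta$ hold the loss weights of the labeled points. The fitted values are $f=(K^{-1}+M+\Delta)^{-1}\Delta y$. The coefficients for out-of-sample prediction are $K^{-1}f=\Delta y-(M+\Delta)f$.

For the features, use
$$\widetilde K^{1/2}=\frac2\pi\int_0^\infty(K^{-1}+M+t^2I)^{-1}dt.$$
By Lemma 4 the spectrum of $\widetilde K$ lies in $[N^{-O(1)},N]$. The trapezoidal rule in $\log t$ therefore reaches inverse-polynomial accuracy with $\widetilde O(1)$ nodes. Apply $\widetilde K^{1/2}/\sqrt d$ to $d$ standard Gaussian vectors and use the Johnson–Lindenstrauss lemma. ∎

### 3.1 A Graph Bound for the Base Kernel

**Lemma 4** *Let $k$ be rough and $\Lambda=\log(2N/\delta)$. In time $\widetilde O(Np)$ one can construct $B\succeq I$, a multiple of $I$ plus a combinatorial Laplacian with $O(\Lambda^2N)$ edges, such that*
$$K^{-1}\preceq B,\qquad \operatorname{tr}(BK)\le C\Lambda^8N.\tag{3}$$
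*Also $K^{-1}\preceq B_0:=C\Lambda^3\operatorname{diag}(\delta_i^{-2\nu})$. The constant $C\ge1$ depends only on $k$.*

The proof is in Appendix A. The following identity uses $B$ to replace $M$ by a matrix that stays bounded as $\alpha$ grows.

**Proposition 5** *Let $K=B^{-1}+R$ with $B\succ0$ and $R\succeq0$, and let $M\succeq 0$. Put $H=(B+M)^{-1}$ and $Q=B-BHB$. Then $0\preceq Q\preceq B$ and*
$$(K^{-1}+M)^{-1}=H+HB\,R(I+QR)^{-1}BH.\tag{4}$$

**Proof** The bounds on $Q$ follow from $0\preceq H\preceq B^{-1}$. By continuity assume $R\succ0$, and consider
$$\begin{pmatrix}B+M&-B\\-B&B+R^{-1}\end{pmatrix}.$$
Eliminating the second block leaves $K^{-1}+M$, and eliminating the first leaves $R^{-1}+Q$. The two resulting formulas for the upper left block of the inverse are the two sides of (4). ∎

### 3.2 An Algorithm for Arbitrary Data

Write $B=B_1^\top B_1$ and $M=M_1^\top M_1$, using weighted incidence and diagonal rows.

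> **Algorithm 1** Apply $\widetilde K$
>
> **Require:** data $X$, a rough kernel, $M=M_1^\top M_1$, a vector $v$
>
> **Ensure:** $\widetilde Kv$
>
> 1. Build $B$ by Lemma 4, and solvers for $B$ and $B+M$ by §2.3.
> 2. Define the operators $H=(B+M)^{-1}$, $R=K-B^{-1}$ and $F=\begin{pmatrix}B_1(I-HB)\\M_1HB\end{pmatrix}$.
> 3. Set $u=RBHv$.
> 4. Solve $(I+FRF^\top)w=Fu$ by conjugate gradients.
> 5. Return $Hv+HB(u-RF^\top w)$.

**Proof of Theorem 2(a)** Since $c=1$, the matrix $B+M$ has nonpositive off-diagonal entries, so §2.3 applies. Expansion gives $F^\top F=Q$. The output is therefore correct by (4) and the Woodbury identity.

The matrix $\Gamma=I+FRF^\top$ satisfies $\Gamma\succeq I$ and
$$\operatorname{tr}(\Gamma-I)=\operatorname{tr}(QR)\le\operatorname{tr}(BK)=:\tau=\widetilde O(N).$$
At most $\tau^{1/3}$ of its eigenvalues $\lambda_i$ exceed $1+\tau^{2/3}$. Multiply the product of $1-x/\lambda_i$ over these eigenvalues by a Chebyshev polynomial for the remaining interval. This shows that conjugate gradients needs $O(\tau^{1/3}\log N)$ steps. Each step costs one product with $K$ and $\widetilde O(n)$ other operations.

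In the computation, $H$ and $B^{-1}$ are replaced by fixed symmetric operators with error $\zeta$. For fixed $p$, so is $K$, by Proposition 1. All matrices involved have polynomial norm and $\Gamma\succeq I$. A sufficiently small $\zeta=N^{-O(1)}$ therefore changes the output by at most $\varepsilon\|v\|/2$. It moves each eigenvalue of $\Gamma$ by at most $1/2$, so the iteration bound is unaffected.

For the last claim, form $K$, then store $F$ and $FR$ explicitly using $O(N)$ solver calls. Replace conjugate gradients by coordinate descent with probabilities proportional to $\Gamma_{ii}$. Each step multiplies the expected squared $\Gamma$-norm error by at most $1-\lambda_{\min}(\Gamma)/\operatorname{tr}\Gamma$ [19], and $\operatorname{tr}\Gamma=\widetilde O(n)$. A step costs $O(N)$ if $F^\top w$ is maintained. ∎

### 3.3 Almost Linear Time on Manifolds

Let $\|G\|_*$ denote the sum of the singular values of $G$.

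**Lemma 6** *Let $G$ have $\widetilde O(N)$ rows and columns, $\widetilde O(1)$ nonzeros per row, and polynomial norm. Systems in $I+G^\top G$ can be solved to inverse-polynomial accuracy in time $(N+\|G\|_*)N^{o(1)}$.*

**Proof** Put $\varrho=e^{\sqrt{\log N}}$ and $C_i=G^\top G+\varrho^iI$. Let $i_*=O(\sqrt{\log N})$ be the first index $i\ge0$ with $\varrho^{i}\ge\|G\|^2$. We build symmetric operators $Z_i$ within a factor 4 of $C_i^{-1}$, starting from $Z_{i_*}=\varrho^{-i_*}I$.

The operator $Z_{i+1}$ preconditions $C_i$ with condition number $O(\varrho)$. So a solve in $C_i$ takes $\widetilde O(\sqrt\varrho)$ iterations. Since $\sigma^2/(\sigma^2+\lambda)\le\sigma/\sqrt\lambda$, fact (F3) gives a sample $G_i$ with $\widetilde O(\|G\|_*\varrho^{-i/2})$ rows. Let $Z_i$ be $O(\sqrt\varrho)$ steps of Chebyshev iteration for $G_i^\top G_i+\varrho^iI$, preconditioned by $Z_{i+1}$. It is within a factor 2 of the inverse of that matrix.

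On coordinates untouched by $G_i,\dots,G_{i_*-1}$, the operator $Z_i$ is a scalar. Its cost $T_i$ on the other coordinates satisfies
$$T_i\le C\sqrt\varrho\,\big(T_{i+1}+\widetilde O(\|G\|_*\varrho^{-i/2})\big).$$
Hence $T_i\le C^{i_*}\sqrt\varrho\;\widetilde O(\|G\|_*)=\|G\|_*N^{o(1)}$. The construction and the final solve, preconditioned by $Z_0$, use $N^{o(1)}$ products with $G$, $G^\top$ and the $Z_i$. ∎

**Proof of Theorem 2(b)** The matrix $\widehat K=B_0^{-1}+\Psi\Psi^\top$ is within a factor 3 of $K$. Proposition 5, applied with $B_0$, gives
$$(\widehat K^{-1}+M)^{-1}=H+HB_0\Psi(I+\Psi^\top Q\Psi)^{-1}\Psi^\top B_0H.\tag{5}$$

*Reduction to Lemma 6.* Here $Q$ is a Schur complement of $\begin{pmatrix}B_0+M&-B_0\\-B_0&B_0\end{pmatrix}$. Because $B_0$ is diagonal, this is a combinatorial Laplacian plus a nonnegative diagonal. In the normalized case, first scale both blocks by $D^{1/2}$, taking $D_{ii}=1$ at isolated vertices.

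By (F2) we obtain $S$ with $\widetilde O(N)$ rows, each with at most two nonzeros, such that $S^\top S$ is within a factor 2 of $Q$. Since $Q\preceq B_0$,
$$\|S\Psi\|_*\le\sqrt2\,\Xi,\qquad\Xi:=\|B_0^{1/2}\Psi\|_* .$$
Lemma 6 with $G=S\Psi$, inserted in (5), gives an operator within a constant factor of $\widetilde K$.

Lemma 6 with $G=B_0^{1/2}\Psi$ and the Woodbury identity apply $\widehat K^{-1}$. Preconditioned Richardson iteration then applies $K^{-1}$. A second Richardson iteration, of $O(\log N)$ steps, solves systems in $K^{-1}+M$. The total time is $(n+\Xi)N^{o(1)}$, and $\Xi$ does not depend on the graph.

*The size of $\Xi$.* Let $\mathcal N(r)$ be the least number of balls of radius $r$ that cover $X$. For a node $s$ of Proposition 1, put $r=\min(1,s^{-1/2})$. The block $\Psi_s$ has $\widetilde O(\mathcal N(r))$ nonzero columns. Its rows have squared norm $O(r^{2\nu})$, because the weight of the node is at most the mass of its dyadic interval. Using $\|\cdot\|_*\le\sqrt{\text{rank}}\,\|\cdot\|_F$ on each block,
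$$\Xi^2\le\widetilde O\Big(\max_{r\le1}r^{2\nu}\mathcal N(r)\cdot\sum_i\delta_i^{-2\nu}\Big).$$

On the manifold, $\mathcal N(r)\le\min(N,Cr^{-m})$. As $m\ge2\nu$, the maximum is $O(N^{1-2\nu/m})$.

Also $\Pr(\delta_i\le r)\le CNr^m$. Hence $\delta\ge N^{-3/m}$ with probability $1-O(1/N)$. Summing over dyadic $r$ gives
$$\mathbb E\big[\delta_i^{-2\nu};\ \delta_i\ge N^{-3/m}\big]=O(N^{2\nu/m}\log N).$$
By Markov's inequality, $\Xi=\widetilde O(N)$ with probability $1-o(1)$. ∎

## 4 Hard Instances

**Theorem 7** *Let $k$ be smooth, or let $k$ be rough and $c\ge2$. Let $A$ have $z$ nonzeros, no zero column, and rows of unit $\ell_1$ norm. Suppose that its nonzero entries and nonzero singular values, and also $\varepsilon$, are at least $z^{-O(1)}$ in magnitude. Let $\Pi$ be the orthogonal projector onto $\ker A$.*

*In time $\widetilde O(z)$ one can construct an instance with $p=1$, $n=O(z)$, polynomially bounded parameters, and a test point $q_j$ for each column $j$, such that*
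$$\big|\tilde k(q_j,q_l)-\beta_0\mathbf 1_{j=l}-\beta_1-\beta_2\Pi_{jl}\big|\le\varepsilon\quad\text{for all }j,l.\tag{6}$$
*The numbers $\beta_i$ are explicit, and $\beta_2>0$ depends only on $k$.*

*For smooth $k$ one may instead take $p=O(\log z)$ and the unit-weight 2-nearest-neighbor graph of the non-test points. As in [2], two points are joined when either selects the other.*

The proof is in Appendix B.

**Proof of Theorem 2(c)** Assume $b\neq0$ and let $A$ be $[\,C\mid-b\,]$ with normalized rows. Its null space is spanned by $(x,1)$. The last column of $\Pi$ is therefore $(x,1)/(1+\|x\|^2)$. By (6), one application of $\widetilde K$ gives this column to any inverse-polynomial accuracy, and hence gives $x$. ∎

The difficulty is not caused by asking for high precision. Suppose that we can only estimate a single entry of $\widetilde K$ within $\beta_2/20$. Then $O(\log z)$ calls compute any one coordinate, say $x_1$, to inverse-polynomial accuracy.

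To see this, suppose that $|x_1-x_0|\le\rho$ for a known $x_0$, and choose $\eta=z^{-O(1)}$ with $\eta\|x\|\le1$. Apply Theorem 7 to the equations
$$C\xi=\eta tb,\qquad \eta\rho u=\xi_1-\eta x_0t$$
in the unknowns $(\xi,t,u)$. Their solutions are the multiples of $(\eta x,1,u_0)$, where $u_0=(x_1-x_0)/\rho$. The entry $\Pi_{tu}$ has the sign of $u_0$ and magnitude at least $|u_0|/3$. An estimate within $1/10$ certifies either $u_0\ge-0.3$ or $u_0\le0.3$. This shrinks the interval by a constant factor. Repeat, keeping $x_0$ on an inverse-polynomial grid.

## 5 Conclusions

Assume that general sparse systems admit no exponent below 2. Then, for rough or smooth base kernels and sparse graphs in fixed dimension, the kernel $(K^{-1}+\alpha L^c)^{-1}$ can be applied in truly subquadratic time exactly when $k$ is rough and $c=1$. In that case manifold data of dimension at least $2\nu$ allow almost linear time, with no change to the kernel.

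The hard instances are adversarial and use a polynomially large $\alpha$, so they do not conflict with the experiments of [2]. The $N^{1/3}$ iteration count assumes exact arithmetic, and we have not optimized logarithmic factors. We do not know whether rough kernels allow almost linear time on every point set.

# Appendix

## A Proof of Lemma 4

**Soft random partitions.** Take a Poisson process of pairs $(g,b)\in\mathbb R^p\times\mathbb R$ whose intensity is $\sqrt{\pi/2}$ times the product of standard Gaussian and Lebesgue measure. Fix $t>0$. Each pair assigns to a point $x$ the sign of $t\langle g,x\rangle-b+U$, where $U$ is a fresh uniform variable on $[-\frac12,\frac12]$. Discard the pairs that give all of $X$ one sign with certainty. Finitely many remain.

Given the process, let $\varphi_\sigma(x)$ be the probability that $x$ receives the sign pattern $\sigma$. Then $\sum_\sigma\varphi_\sigma=1$. Call $X_\sigma=\{x\in X:\varphi_\sigma(x)>0\}$ a cell. Write $r=\|x-y\|$. Two facts follow from the intensity.

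- The number $\mathsf n(x)$ of cells containing $x$ is $2^Y$, where $Y$ is Poisson with mean $\sqrt{\pi/2}$. So $\mathbb E\,\mathsf n(x)^2\le C$.
- The pairs that separate $x$ and $y$ with certainty have measure at least $tr-\sqrt{\pi/2}$. So $x$ and $y$ share a cell with probability at most $Ce^{-tr}$.

Let $Z$ be standard normal and $U'$ an independent copy of $U$. The exponential formula for Poisson processes gives
$$\begin{aligned}\mathbb E\sum_\sigma\varphi_\sigma(x)\varphi_\sigma(y)&=\exp\big(-\sqrt{\pi/2}\;\mathbb E|trZ+U-U'|\big)\\&=\exp\Big(-\int_0^\infty\frac{1-a(s)e^{-st^2r^2}}{2\sqrt\pi\,s^{3/2}}\,ds\Big),\end{aligned}\tag{7}$$
where $a(s)=(2/s)\sin^2\sqrt{s/2}$. The second line uses $|u|=\frac2\pi\int_0^\infty(1-\cos u\xi)\,\xi^{-2}d\xi$ and $s=\xi^2/2$.

**Comparison with $K$.** The product of (7) at $t$ and at $2t$ equals $\psi(tr)$, where
$$\psi(r)=\exp\Big(-\int_0^\infty\big(1-\bar a(s)e^{-sr^2}\big)\ell(s)\,ds\Big),\qquad \ell(s)=\frac{3}{2\sqrt\pi}s^{-3/2},$$
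and $\bar a(s)=(a(s)+2a(s/4))/3\le\min(1,6/s)$.

Let $\{s_i\}$ be a Poisson process of intensity $\ell$. Then $\psi(r)=\mathbb E\big[e^{-r^2\sum s_i}\prod\bar a(s_i)\big]$. The sum $\sum s_i$ has Laplace transform $e^{-3\sqrt\lambda}$ and density $\ell(s)e^{-9/(4s)}$. Hence
$$\psi(r)=\int_0^\infty e^{-sr^2}\mathsf m(s)\,ds\le e^{-3r},\qquad 0\le\mathsf m(s)\le\ell(s)e^{-9/(4s)}.$$

Differentiating in $r^2$ and inverting the Laplace transform gives $s\,\mathsf m(s)=(\mathsf m*w)(s)$ almost everywhere, with $w(s)=s\bar a(s)\ell(s)$. Both $\mathsf m$ and $w$ are integrable and $O(s^{-3/2})$, so their convolution is $O(s^{-3/2})$. Thus $\mathsf m(s)=O(s^{-5/2})$. As $\mathsf m$ is also bounded, $\mathsf m(s)\le Cs^{-1-\nu}$.

Let $G_s=[e^{-s\|x_i-x_j\|^2}]$, so that $0\preceq G_s\preceq NI$. Define
$$K^{(t)}=[\psi(t\|x_i-x_j\|)]=\int_0^\infty G_s\,t^{-2}\mathsf m(s/t^2)\,ds.$$
The range $s\ge s_0$ contributes at most $Ct^{2\nu}K$. The range $s<s_0$ has mass at most $e^{s_0}\psi(t)$, so it contributes at most $CNe^{-3t}I$. By diagonal dominance, $G_s\succeq I/2$ for $s\ge\delta^{-2}\log2N$. This gives $K\succeq C^{-1}(\delta^2/\log2N)^\nu I$. Therefore
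$$K^{(t)}\preceq Ct^{2\nu}K\qquad\text{for }t\ge\Lambda.\tag{8}$$

**Decomposing a function.** Take independent partitions at the levels $t_j=2^j\Lambda$, $j\ge0$. For $f\in\mathbb R^X$, let $\bar f_\sigma$ be the mean of $f$ on a nonempty cell $X_\sigma$. At level $j$ put
$$f_j=\mathbb E\sum_\sigma\bar f_\sigma\varphi_\sigma,\qquad V_j=\mathbb E\sum_\sigma\sum_{x\in X_\sigma}(f(x)-\bar f_\sigma)^2=\sum_{\{x,y\}}w_j(x,y)(f(x)-f(y))^2,$$
where $w_j(x,y)=\mathbb E\sum_{X_\sigma\ni x,y}|X_\sigma|^{-1}$. The two facts above and Cauchy–Schwarz give
$$\sum_yw_j(x,y)\le C,\qquad w_j(x,y)\le Ce^{-t_j\|x-y\|/2}.\tag{9}$$
By Jensen's inequality, $\|f-f_j\|^2\le V_j\to0$.

Let $\sigma$ and $\sigma'$ run over levels $j$ and $j+1$. Then
$$f_{j+1}-f_j=\mathbb E\sum_{\sigma,\sigma'}(\bar f_{\sigma'}-\bar f_\sigma)\varphi_\sigma\varphi_{\sigma'},$$
and only intersecting cells contribute. For every $u$, Cauchy–Schwarz gives
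$$\big(u^\top(f_{j+1}-f_j)\big)^2\le u^\top K^{(t_j)}u\cdot\mathbb E\sum_x\sum_{X_\sigma\cap X_{\sigma'}\ni x}(\bar f_{\sigma'}-\bar f_\sigma)^2.$$
Insert $f(x)$ between the two means. Since the levels are independent and $\mathbb E\,\mathsf n(x)\le C$, the last factor is at most $C(V_j+V_{j+1})$. By (8) and duality,
$$\|f_{j+1}-f_j\|_{K^{-1}}^2\le Ct_j^{2\nu}(V_j+V_{j+1}).$$
The same argument applies to $f_0=\mathbb E\sum\bar f_\sigma\varphi_\sigma\varphi_{\sigma'}$. Since $|X_\sigma|\bar f_\sigma^2\le\sum_{x\in X_\sigma}f(x)^2$, it gives $\|f_0\|_{K^{-1}}^2\le C\Lambda^2\|f\|^2$.

Put $r_j=8\cdot2^{-j}$ and $J=\lceil\log_2(8/\delta)\rceil=O(\Lambda)$. Let $V_j'$ be the part of $V_j$ from pairs at distance at most $r_j$. By (9), for $j\le J$,
$$t_j^{2\nu}(V_j-V_j')\le Ct_J^2Ne^{-4\Lambda}\|f\|^2\le C\|f\|^2.$$
For $j>J$ we have $t_j\delta/2\ge4\Lambda2^{j-J}$, so $\sum_{j>J}t_j^\nu\sqrt{V_j}\le C\|f\|$. Summing the telescoping series and applying Cauchy–Schwarz,
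$$f^\top K^{-1}f\le C\Lambda^3\Big(\|f\|^2+\sum_{j\le J}4^{\nu j}V_j'\Big).\tag{10}$$
By (9), $V_j'\le C\sum_{i:\,\delta_i\le r_j}f(x_i)^2$. Substituting this in (10) proves $K^{-1}\preceq B_0$.

**The sparse graph.** Let $q=\lceil10\Lambda\rceil$. For each $j\le J$ draw $q$ independent partitions of $X$, as in [20]. Each groups the points by $q$ independent values $\lfloor\langle g,x\rangle/(2qr_j)+b\rfloor$, with $g$ standard Gaussian and $b$ uniform on $[0,1]$.

In one partition, a pair at distance at most $r_j$ is separated with probability at most $1/2$. A pair at distance at least $4qr_j$ stays together with probability at most $2^{-q}$. So with high probability every pair of the first kind shares a class in some partition, and all classes have diameter at most $4qr_j$.

Put a unit-weight star on each class, and let $L_j$ be the sum of the Laplacians of these stars. Route each close pair through the center of a common star. The row-sum bound in (9) then gives $V_j'\le Cf^\top L_jf$. By (10),
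$$K^{-1}\preceq B:=C\Lambda^3\Big(I+\sum_{j\le J}4^{\nu j}L_j\Big).$$

Finally, since $\nu\le1$,
$$1-\kappa(r)\le\int\min(1,sr^2)\,\mu(ds)\le Cr^{2\nu}\log(e+1/r).$$
An edge of $L_j$ has length between $\delta$ and $C\Lambda2^{-j}$. It therefore contributes at most $C\Lambda^3$ to $4^{\nu j}\operatorname{tr}(L_jK)$. There are $O(\Lambda^2N)$ edges, which proves (3). ∎

## B Proof of Theorem 7

**Lemma 8** *Let $\mathcal J$ map $\mathcal H$ to a Euclidean space, with $\mathcal J\mathcal J^*=I$. Let $T$ be a matrix whose nonzero singular values are at least $\sigma$, and suppose $\|\mathcal S-T\mathcal J\|\le\varepsilon^2\sigma$ with $\varepsilon\le1$. Then, for $\alpha=(\varepsilon\sigma)^{-2}$,*
$$\big|\tilde k(x,y)-k(x,y)+(\mathcal Jk_x)^\top(I-\Pi_{\ker T})\,\mathcal Jk_y\big|\le2\varepsilon.$$

**Proof** The map $Y\mapsto(I+Y^*Y)^{-1}$ is 1-Lipschitz in operator norm. This follows from the resolvent identity, the formula
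$$Y_0^*Y_0-Y^*Y=Y^*(Y_0-Y)+(Y_0-Y)^*Y_0,$$
and the bound $\|Y(I+Y^*Y)^{-1}\|\le1/2$. So replacing $\mathcal S$ by $T\mathcal J$ in (2) costs at most $\varepsilon$. The resulting operator is $I-\mathcal J^*\mathcal J+\mathcal J^*(I+\alpha T^\top T)^{-1}\mathcal J$. The inverse in this expression is within $\varepsilon^2$ of $\Pi_{\ker T}$. ∎

It suffices to obtain error $O(\varepsilon)$ in (6). We place the points near *sites* $y_s$ at mutual distances $\Omega(\mathsf D)$. Small parameters $\eta$, $h$ and $1/\mathsf D$ are chosen in this order, each inverse-polynomial in $z$. The letter $P$ denotes varying bounds $z^{O(1)}$ that do not depend on these parameters.

The coordinates of $\mathcal J$ will be values or normalized derivatives at the sites. By (1), $\kappa(r)=O(r^{-2\theta})$, and the first two derivatives of $k$ are $O(1/r)$ for $r\ge1$. Hence $\|\mathcal J\mathcal J^*-I\|\le P\mathsf D^{-\theta}$. We replace $\mathcal J$ by $(\mathcal J\mathcal J^*)^{-1/2}\mathcal J$ and ignore interactions between sites. As $\mathsf D$ is chosen last, the resulting errors are below all others.

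### B.1 Smooth Kernels on the Line

Let $\omega$ be centered normal with variance $2s$, where $s\sim\mu$, and put $\lambda^2=\mathbb E\omega^2$. The functionals $a_s=f(y_s)$ and $b_s=\partial_1f(y_s)/\lambda$ are orthonormal at each site. They define $\mathcal Jf=(a,b)$.

A *terminal with offset* $t\in[-1,1]$ is the point $y_s+(ht/\lambda)e_1$. Smoothness gives $\mathbb E|e^{iu\omega}-1-iu\omega|^2=O(|u|^{2+2\theta})$. So the value of $f$ at this terminal is
$$a_s+htb_s+O(h^{1+\theta})\|f\|_{\mathcal H}.\tag{11}$$

**Construction.** Each site has three terminals, and each terminal belongs to a *wire*. We describe a terminal by the pair (wire, offset). There is a ground wire $o$, and there are wires $j^+$ and $j^-$ for each column $j$.

- Column $j$ has an *input site* $(j^-,-\eta),(o,0),(j^+,\eta)$ and a spare site $(j^-,-1),(o,0),(j^+,1)$.
- Write a row of $A$ as $\sum_{l=1}^eA_l\xi_{j_l}$ with $e\ge2$, splitting a single term in half if necessary. Put $\rho_l=1+\sum_{l'\le l}|A_{l'}|$. Take new wires $w_1,\dots,w_{e-1}$ and set $w_0=w_e=o$. For each $l$, create two copies of the site $(w_{l-1},0),\ (w_l,|A_l|/\rho_l),\ (j_l^{\operatorname{sgn}A_l},1)$.

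Every wire has a positive even number of terminals, all at different sites. Join them by a cycle and a perfect matching, counting repeated edges with multiplicity. We call these edges *links*. The graph is 3-regular and its components are the wires.

Let $E(a,b)$ be the vector of the values $a_s+htb_s$, and put $T=L^{c/2}E$. By (11), $\|\mathcal S-T\mathcal J\|\le Ph^{1+\theta}$.

**The null space.** A vector $(a,b)$ lies in $\ker T$ exactly when $E(a,b)$ is constant on each wire. Write the value on wire $w$ as $g+h\eta\,v(w)$, with $v(o)=0$. Let $\xi_j$ be the slope $b_s$ at input site $j$.

The column sites say that $v(j^\pm)=\pm\xi_j$. The row sites say that
$$\rho_lv(w_l)=\rho_{l-1}v(w_{l-1})+A_l\xi_{j_l}.\tag{12}$$
Since $w_0=w_e=o$, these relations are consistent exactly when $A\xi=0$. In that case $|v|\le\|\xi\|_\infty$. All other slopes, and all the differences $a_s-g$, are then $O(\eta)\|\xi\|$.

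So $\Pi_{\ker T}$ is within $P\eta$ of the projector onto the orthogonal sum of two spaces. One is the line of constant vectors in the coordinates $a$. The other is $\ker A$ in the input slopes.

**The gap.** Suppose that $\|T(a,b)\|=\zeta$. The nonzero eigenvalues of $L$ are at least $1/P$, since the graph has $O(z)$ unit edges. So $E(a,b)$ is within $P\zeta$ of a vector that is constant on wires. The relations above then hold with error $P\zeta/(h\eta)$.

Summing (12) gives $\|A\xi\|\le P\zeta/(h\eta)$. Project $\xi$ onto $\ker A$, keep $g$, and take the corresponding element of $\ker T$. By the singular value assumption and (12), this element is within $P\zeta/(h\eta)$ of $(a,b)$. We may therefore take $\sigma=h\eta/P$.

**Conclusion.** Choose $\eta=\varepsilon/P$, then $h$ with $Ph^\theta/\eta\le\varepsilon^2$, and apply Lemma 8. Let $q_j$ be input site $j$ shifted by $e_1$. The coordinates of $\mathcal Jk_{q_j}$ at that site are $(\kappa(1),|\kappa'(1)|/\lambda)$, and the others are negligible. With $\mathbf u$ the all-ones vector over the sites, (6) holds with
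$$\beta_2=\kappa'(1)^2/\lambda^2,\qquad\beta_1=\kappa(1)^2/\|\mathbf u\|^2,\qquad\beta_0=1-\kappa(1)^2-\beta_2.$$

### B.2 Nearest-Neighbor Graphs

Keep the same sites, terminals and links. Start from orthonormal vectors $y_s$, one per site, and $z_e$, one per link. For a link $e$ between sites $s$ and $s'$, put $m_e=(y_s+y_{s'})/2+z_e$. Create two *tips*,
$$m_e+(y_s-m_e)/20\qquad\text{and}\qquad m_e+(y_{s'}-m_e)/20.$$
A tip is at distance $\sqrt2/20$ from its partner and $0.95\sqrt{3/2}<1.17$ from its own site. Every other site or tip is at distance more than $1.2$.

A Johnson–Lindenstrauss map into $O(\log z)$ dimensions, with distortion 1%, preserves these comparisons. It costs $\widetilde O(z)$ because the vectors are 3-sparse. Scale the result by $\mathsf D$ and add a new coordinate $e_1$ for the terminal offsets. Give each tip the $e_1$ coordinate of its terminal. Finally, replace each terminal by three *ports*, displaced by $h^2$ toward its three tips.

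For small $h$, the two nearest neighbors of a port are the other ports of its terminal. The two nearest neighbors of a tip are its partner and its own port. So the components of the 2-nearest-neighbor graph are again the wires. Ports have degree 3 and tips have degree 2.

Equation (11) holds at the ports, since $h^2\le h^{1+\theta}$. Add the values at the tips to the coordinates $a$. Null vectors of $L$ are proportional to $\sqrt{\deg}$ on each component. Thus the ports of a wire share one value, and its tips carry $\sqrt{2/3}$ times that value. The proof in B.1 now applies, with the line of constants replaced by the span of $\mathbf u$, extended by $\sqrt{2/3}$ at the tips.

### B.3 Powers of the Laplacian

Let $c\ge2$ and $p=1$. Use one site for each column and one for each row of $A$. Let $\mathcal Jf=(a,b)$ list the values at the column sites and the row sites, respectively. Graph points are placed at distinct positions within distance $h$ of their sites. Let $E(a,b)$ give each point the value of its site. Since $\|k_x-k_y\|^2=2-2\kappa(\|x-y\|)$ is bounded by a positive power of the distance, a small $h$ gives $\|\mathcal S-L^{c/2}E\mathcal J\|\le\eta^2$.

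**Construction.** Put $A^\pm=|A|\pm A/2$ entrywise, so that $A=A^+-A^-$. Let $d_i$ be the number of nonzeros in row $i$. For each row $i$ and each sign, place a *hub* at the row site. For each nonzero $A_{ij}$ and each sign, place a pair of points at column site $j$. Join the first point of the pair to the corresponding hub with weight 1. Join it to the second point with weight $1/(d_i\eta^2(A_{ij}^\pm)^2)-1$.

The normalized adjacency entries of these two edges are $\eta A_{ij}^\pm$ and $1-O(z\eta^2)$. Define
$$Y(a,b)=(r^+,r^-),\qquad r^\pm=b-\eta A^\pm a.$$
Up to an error $P\eta^2\|a\|$, the vector $LE(a,b)$ equals $r_i^\pm$ at the hubs, $-\eta A^\pm_{ij}r_i^\pm$ at the first points, and zero at the second points. Hence $\|LE-Z_0Y\|\le P\eta^2$, for a matrix $Z_0$ with $\|Z_0r\|\ge\|r\|$.

**From $L$ to $L^{c/2}$.** The matrix $L$ is within $P\eta$ of its limit $L_0$ as $\eta\to0$. The eigenvalues of $L_0$ lie in $\{0,1,2\}$, so exactly $\dim\ker L_0$ eigenvalues of $L$ are below $1/2$. Vectors in $\ker L_0$ vanish at hubs and are constant on pairs. The Rayleigh quotient of $L$ on them is at most $P\eta^2$. By the Courant–Fischer theorem, those small eigenvalues are at most $P\eta^2$.

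Put $Z_1=\max(L,1/2)^{c/2-1}$, defined spectrally. Its eigenvalues lie between positive constants. Since $c\ge2$, we have $\|L^{c/2}-Z_1L\|\le P\eta^2$. With $T=Z_1Z_0Y$ it follows that $\|\mathcal S-T\mathcal J\|\le P\eta^2$.

**Conclusion.** We have $\ker T=\ker Y=\{(a,\eta A^+a):Aa=0\}$. Its projector is within $P\eta$ of $\Pi\oplus0$. Since $r^--r^+=\eta Aa$, every $(a,b)$ is within $(P/\eta)\|Y(a,b)\|$ of $\ker T$. So we may take $\sigma=\eta/P$.

Choose $\eta=\varepsilon^2/P$ and let the test points be the column sites. Lemma 8 gives (6) with $\beta_0=\beta_1=0$ and $\beta_2=1$. ∎
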